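# How Many Episodes Does a Safe Lexicographic Policy Update Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradient methods for thresholded lexicographic tasks protect important objectives by projecting the update onto halfspaces or hypercones of their gradients. The guarantees assume exact gradients, while the algorithms project estimates obtained from as little as one episode. We ask how many episodes any update rule needs before its expected update gives the intended protection. For halfspaces and $K$ objectives the answer is exactly $2K-1$, whatever the noise level. For hypercones, no fixed number of episodes suffices. Finally, we show that a random number does suffice, and we determine how light its tail can be. For bounded updates, a tail $\exp(-x/\log^b x)$ is achievable if and only if $b>2$.

## 1 Introduction

An agent with several objectives is often told which of them matter most. Thresholded Lexicographic Ordering (TLO) [6] expresses this by ranking the objectives and giving each one, except the last, a level at which it counts as satisfied. A learner should improve the first unsatisfied objective without damaging the ones above it.

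Tercan and Prabhu [15] do this with their Lexicographic Projection Algorithm (LPA). It projects the gradient of the current objective onto hypercones around the gradients of the more important ones. Their monotonicity analysis uses exact gradients. Their Lexicographic REINFORCE applies the same computation to one sampled episode, and they remark that it may be sensitive to noise.

Projections and threshold tests are nonlinear, so noise changes the mean of the update. Smaller steps do not remove this bias, and larger batches generally only reduce it. However, nothing forces an algorithm to insert its estimates into the noiseless formula. This raises a question about all algorithms: *how many episodes are needed to produce a useful update whose mean lies in the true cones?*

***Our Contributions.*** (1) We show that a rule which uses at most $2K-2$ episodes and respects the halfspaces cannot improve any objective, even in a bandit. (2) We give a rule with $2K-1$ episodes that improves all objectives in expectation whenever their gradients are linearly independent. Larger fixed batches cannot remove the independence condition, and the rule has the optimal signal-to-noise ratio, up to constants, when noise dominates. (3) We show that on the same bandits a fixed-batch rule can respect hypercones only by having mean zero. We then give a necessary and sufficient condition on the tail of a random batch size for respecting the cones and making progress wherever they leave room for it.

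## 2 Related Work

Uchibe and Doya [16] project policy gradients onto halfspaces, and Yu et al. [18] do so in multi-task learning. Hypercones were introduced for TLO in [15]. Hao et al. [8] recently proved finite-step improvement bounds for cone-constrained policy updates.

The bias of sampled multi-objective directions is well known. Liu and Vicente [13] control it with growing batches. Zhou et al. [19] show that several specific methods can fail to converge because of it. Fernando et al. [5] and Hsieh et al. [11] average gradients across iterations, and Chen et al. [2] learn the combination weights by double sampling. These methods avoid conflicts approximately or in the limit. To our knowledge, neither exact conflict avoidance at a constant batch size nor a lower bound on that size has been shown before.

Our fixed-batch results start from the classical fact that an expectation over $m$ samples is a polynomial of degree at most $m$ in their law [7]. Vary et al. [17] use independent samples to estimate a polynomial tangent field for an equality constraint. Dereziński and Mahoney [4] use determinants to remove the bias of matrix inversion.

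Our random-batch result is closest to work on Bernoulli factories. Nacu and Peres [14] show that exponential tails force the simulated function to be analytic, and Holtz et al. [9] relate polynomial rates to Hölder smoothness. The boundary we find lies between these regimes. Our construction combines the Poisson estimator [1] with Ingham's compactly supported functions [12].

## 3 Background

**Lexicographic MDPs (LMDPs).** There are $K\ge2$ objectives and thresholds $\tau_1,\dots,\tau_{K-1}$. The policy $\pi_\theta$, with $\theta\in\mathbb R^n$, has expected returns $F=(F_1,\dots,F_K)$. Let $J$ be the matrix with rows $g_j=\nabla F_j$, and write $y=(F,J)$. The *current objective* $i^*(y)$ is the first $j<K$ with $F_j<\tau_j$, or $K$ if there is none.

The returns and REINFORCE gradients of one episode form an unbiased estimate $Y$ of $y$. We assume that its $D=K(n+1)$ entries lie in $[-1,1]$. For bounded horizons, rewards and score functions, this is a rescaling of the rewards and thresholds.

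**Hypercones.** For $0\le\Delta<\pi/2$, let
$$C^\Delta_g=\{u:\langle g,u\rangle\ge\sin\Delta\,\|g\|\|u\|\}.$$
This is a closed convex cone, and $\Delta=0$ gives a halfspace. For a unit vector $v$, let
$$O_v=\{y:\langle g_j,v\rangle>\sin\Delta\,\|g_j\|\text{ for all }j\le i^*(y)\}.$$
The condition $y\in O_v$ is open in $(y,v)$, because a small change in $y$ cannot increase $i^*$. We call $y$ *improvable* if it lies in some $O_v$. Up to boundary cases, these are the points that are not $\Delta$-Pareto-stationary in the sense of [15].

**Update Rules.** An *update rule* knows the policy and the thresholds, but not the transition probabilities. It draws independent episodes from $\pi_\theta$ and may use internal randomness. At a stopping time $N$ it outputs an integrable vector $U\in\mathbb R^n$, which may depend on the episodes in any way. We call $u=\mathbb EU$ its *drift*. The rule is

- an *$m$-episode rule* if $N\le m$;
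- *$\Delta$-safe* if $u\in C^\Delta_{g_j}$ for every $j\le i^*(y)$;
- *complete* if $\langle g_{i^*},u\rangle>0$ whenever $y$ is improvable.

Safety is LPA's acceptance test applied to the drift. It gives a sampled counterpart of the monotonicity property studied in [15].

**Proposition 3.1.** *Let each $F_j$ be $L$-smooth with $\|g_j\|\le G$. Run $\theta_{l+1}=\theta_l+\alpha_lU_l$ with a $0$-safe rule satisfying $\|U\|\le1$ and deterministic steps $\alpha_l>0$, where $V=\sum_l\alpha_l^2\le\varepsilon/L$. Suppose that $F_j(\theta_0)\ge\tau_j+\varepsilon$ for all $j<i$. Then, with probability at least $1-i\exp(-\varepsilon^2/(8G^2V))$,*
$$F_j(\theta_l)\ge F_j(\theta_0)-\varepsilon\quad\text{for all }l\text{ and all }j\le i.$$

Proofs not given in the text are in the appendix.

## 4 Fixed-Batch Approaches for TLO

### 4.1 Shortcomings of Fixed Batches

**Proposition 4.1.** *For every $\Delta$, the drift of Lexicographic REINFORCE, as specified by the pseudocode in [15], can point opposite to the gradients of all objectives.*

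*Proof.* Take one decision between two terminating actions. Action $a$ pays $(0.5,0.2)$, action $b$ pays $(0.3,0.1)$, and $\tau_1=0.4$. In each episode the two gradient estimates are positive multiples of one vector, so no projection occurs. After $a$, the algorithm sees the threshold met and returns $0.2\nabla\log\pi(a)$. After $b$, it returns $0.3\nabla\log\pi(b)$. The drift is $-0.1\nabla\pi(a)=-g_2=-g_1/2$. ∎

We now show that no redesign of the single-episode update can make it both safe and useful.

**BANDIT Benchmark.** There is one nonterminal state with $n\ge2$ actions, and $\pi$ is a softmax policy at a fixed $\theta$. There are terminal states $0,1,\dots,K$. Entering state $j\ge1$ pays $1$ to objective $j$, and all other rewards are zero. Action $a$ leads to state $j\ge1$ with unknown probability $\mu_{ja}>0$, where $\sum_{j\ge1}\mu_{ja}<1$. The thresholds are positive and sum to less than $1$.

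Here $F_j=\sum_a\pi_a\mu_{ja}$ and $(g_j)_a=\pi_a(\mu_{ja}-F_j)$. Hence $\mu\mapsto y$ is a linear bijection onto $\mathbb R^K\times H^K$, where $H=\{x:\sum_ax_a=0\}$. We identify the family with its image $\mathcal M$, which is bounded, open and convex. Put
$$\mathcal F=\Big\{F:\ F_j>\tau_j\text{ for }j<K,\ \ F_K>0,\ \ \textstyle\sum_jF_j<1\Big\}.$$
If $F\in\mathcal F$ and $J$ is small, then $(F,J)\in\mathcal M$ and $i^*=K$.

**Theorem 4.2.** *Consider an $m$-episode rule that is $\Delta$-safe on every instance in $\mathcal M$.*

1. *If $\Delta>0$, then $u=0$ on all of $\mathcal M$.*
2. *If $\Delta=0$, then $Ju=0$ whenever $g_1,\dots,g_K$ are linearly dependent.*
3. *If $\Delta=0$ and $m\le2K-2$, then $Ju=0$ on all of $\mathcal M$.*

*Moreover, there is a constant $c>0$, depending only on the benchmark, such that every $(2K-2)$-episode rule, safe or not, satisfies*
$$\sup_{\mathcal M}\ \max_{j\le i^*}\,\big(-\langle g_j,u\rangle\big)\ \ge\ c\,\sup_{\mathcal M}\|Ju\|_\infty .\tag{1}$$

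Inequality (1) shows that part 3 does not come from insisting on exact safety. Below $2K-1$ episodes, a rule's worst harm to a protected objective is at least a fixed fraction of its best gain.

### 4.2 The Determinant Rule

One more episode is enough for halfspaces. An orthogonal projection is a ratio of Gram determinants. Its denominator does not affect the direction, and its numerator can be estimated without bias.

**Algorithm 1: Determinant Rule**

1. Draw $i$ uniformly from $\{1,\dots,K\}$, and generate $2K-1$ episodes.
2. For each $k\le K$, compute an estimate $X_k$ of $g_k$ from episode $k$.
3. For each $j\ne i$, compute an estimate $X'_j$ of $g_j$ from its own one of the remaining $K-1$ episodes.
4. Let $c_k$ be the $(i,k)$ cofactor of the $K\times K$ array $(\langle X'_j,X_k\rangle)_{j,k}$. These cofactors do not involve the undefined row $i$.
5. Return $U=\sum_kc_kX_k$.

For $K=i=2$, the output is $\langle X_1',X_1\rangle X_2-\langle X_1',X_2\rangle X_1$. In general the rule computes $2K-1$ gradients, compared with $K$ for Lexicographic REINFORCE.

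**Theorem 4.3.** *On every LMDP, Algorithm 1 satisfies*
$$\langle g_j,u\rangle=\tfrac1K\det(JJ^{\mathsf T})\qquad\text{for all }j.$$
*It is therefore $0$-safe, and its drift increases every objective when the gradients are linearly independent.*

*Proof.* Fix $i$ and expand the cofactors. Each term of $U$ is linear in each of the $2K-1$ independent vectors, so we may replace these vectors by their means. With $\Gamma=JJ^{\mathsf T}$, this gives $\mathbb E[U\mid i]=\sum_k\operatorname{cof}_{ik}(\Gamma)\,g_k$. Its inner product with $g_j$ is $\sum_k\Gamma_{jk}\operatorname{cof}_{ik}(\Gamma)$, which equals $\det\Gamma$ if $j=i$ and $0$ otherwise. Now average over $i$. ∎

For $n\ge K+1$, almost every instance in $\mathcal M$ has independent gradients. Thus $2K-1$ is the exact threshold on this family.

The determinant can be small, but no safe rule has a much stronger signal when noise dominates. Fix $F\in\mathcal F$ and let $B_m=\{(F,J):\|J\|\le m^{-1/2}\}$, using the Frobenius norm.

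**Proposition 4.4.** *For large $m$, every $m$-episode rule that is $0$-safe on $\mathcal M$ and has $\mathbb E\|U\|^2\le1$ on $B_m$ satisfies*
$$\langle g_j,u\rangle\le C\,m^{K-1/2}\det(JJ^{\mathsf T})\quad\text{on }B_m,$$
*where $C$ depends only on the benchmark and $F$. Algorithm 1, with averaged estimates and a rescaled output, attains this bound up to a constant factor.*

## 5 Random-Batch Approach for TLO

Theorem 4.2 leaves two defects that no fixed batch repairs. Hypercones are unavailable, and a safe rule stalls even when all the gradients are equal. A random batch size removes both, provided that it is large often enough.

Call $W:[1,\infty)\to(0,\infty)$ *regular* if it is nondecreasing and $2W(x)\le W(4x)\le4W(x)$. A rule has *tail $W$* if $\Pr(N>x)\le Ce^{-W(x)}$ for all $x\ge1$, with $C$ independent of the instance.

**Theorem 5.1.** *Let $K,n\ge2$, let $0\le\Delta<\pi/2$, and let $W$ be regular. There is a rule with $\|U\|\le1$ and tail $W$ that is $\Delta$-safe and complete on every LMDP if and only if*
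$$\sum_{k\ge0}2^{-k}\sqrt{W(4^k)}<\infty.\tag{2}$$
*If (2) fails and $\Delta>0$, then every rule with $\|U\|\le1$ and tail $W$ that is $\Delta$-safe on $\mathcal M$ has zero drift on $\mathcal M$.*

For $b\ge0$, the function $W(x)=x/\log^b(e^{2b}+x)$ is regular, and its terms in (2) have order $k^{-b/2}$. So this tail is achievable exactly when $b>2$. In particular, geometric and Poisson batch sizes are too concentrated.

**Proposing and Auditing a Direction.** Our rule proposes a direction from a pilot estimate of $y$. It then multiplies the direction by a random weight whose mean is nonnegative, and is exactly zero if the pilot was inaccurate. The next lemma supplies the weight, one coordinate at a time.

**Lemma 5.2.** *Let $W$ be regular and satisfy (2). There are a constant $C$ and a continuous function $\psi\ge0$, with $\psi(0)>0$ and $\psi=0$ outside $[-1,1]$, with the following property. Given $\delta\in(0,1]$, $z\in\mathbb R$, and i.i.d. samples in $[-1,1]$ with unknown mean $\bar y$, one can produce $Z\in[-1,1]$ from a random number $M$ of samples so that*
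$$\mathbb EZ=\psi\Big(\frac{\bar y-z}{\delta}\Big),\qquad\Pr(M>x/\delta^2)\le Ce^{-W(x)}\quad(x\ge1).$$

Call $z\in\mathbb R^D$ *$\delta$-improvable* if the cube $\{y:\|y-z\|_\infty\le\delta\}$ lies in a single $O_v$. By openness and compactness, $v$ can be taken to be the first suitable member of a fixed dense sequence of unit vectors, which makes the choice measurable. Apply Lemma 5.2 to the function $x\mapsto W(2Dx)$, which is also regular and satisfies (2). Fix $\eta\in(0,1/2]$ with $\psi\ge\psi(0)/2$ on $[-\eta,\eta]$.

**Algorithm 2: Audited Rule at Resolution $\delta$**

1. Average $Y$ over $\lceil2D/(\eta\delta)^2\rceil$ episodes to obtain $z$.
2. If $z$ is not $\delta$-improvable, return $0$. Otherwise take the corresponding $v$.
3. For each coordinate $k\le D$, use fresh episodes to produce the weight $Z_k$ of Lemma 5.2 with center $z_k$.
4. Return $U=v\prod_kZ_k$.

**Proposition 5.3.** *Algorithm 2 is $\Delta$-safe on every LMDP. It satisfies $\|U\|\le1$ and $\Pr(N>x/\delta^2)\le Ce^{-W(x)}$. If $y$ is $2\delta$-improvable, then $\langle g_j,u\rangle\ge c\,\delta$ for all $j\le i^*(y)$. The constants $c,C>0$ depend only on $D$ and $W$.*

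In particular, the rule uses $O(\delta^{-2})$ episodes on average. Mixing it over resolutions gives the complete rule of Theorem 5.1.

## 6 Conclusion

We determined how many episodes are needed for a sampled lexicographic update to be safe in expectation. Halfspaces need exactly $2K-1$, while hypercones need an unbounded batch whose tail satisfies (2). The difference has a geometric cause. Halfspaces force the objectives to stand still on a set of linearly dependent gradients, where a determinant vanishes. Hypercones force this on an open set, where no nonzero polynomial can vanish.

Our results concern the drift of one update, and they do not exclude asymptotic safety obtained by averaging across iterations. We do not claim that either rule reaches a lexicographic optimum, and we have not tested them experimentally. The constant $c$ in Proposition 5.3 is exponentially small in $D$, so improving it is a natural next step.

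## References

[1] A. Beskos, O. Papaspiliopoulos, G. Roberts, P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B*, 2006.

[2] L. Chen, H. Fernando, Y. Ying, T. Chen. Three-way trade-off in multi-objective learning: optimization, generalization and conflict-avoidance. NeurIPS, 2023.

[3] T. Carleman. *Les fonctions quasi analytiques*. Gauthier-Villars, 1926.

[4] M. Dereziński, M. Mahoney. Distributed estimation of the inverse Hessian by determinantal averaging. NeurIPS, 2019.

[5] H. Fernando et al. Mitigating gradient bias in multi-objective learning: a provably convergent approach. ICLR, 2023.

[6] Z. Gábor, Z. Kalmár, C. Szepesvári. Multi-criteria reinforcement learning. ICML, 1998.

[7] P. Halmos. The theory of unbiased estimation. *Ann. Math. Statist.*, 1946.

[8] L. Hao, W. Liu, Y. Xu. Cone-constrained safe policy learning with finite-step improvement guarantees. arXiv:2611.25426.

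[9] O. Holtz, F. Nazarov, Y. Peres. New coins from old, smoothly. *Constr. Approx.*, 2011.

[10] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[11] Y.-G. Hsieh et al. Careful with that scalpel: improving gradient surgery with an EMA. arXiv:2402.02998.

[12] A. E. Ingham. A note on Fourier transforms. *J. London Math. Soc.*, 1934.

[13] S. Liu, L. N. Vicente. The stochastic multi-gradient algorithm for multi-objective optimization and its application to supervised machine learning. *Ann. Oper. Res.*, 2021.

[14] Ş. Nacu, Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.*, 2005.

[15] A. Tercan, V. S. Prabhu. Thresholded lexicographic ordered multiobjective reinforcement learning. ECAI, 2024. arXiv:2408.13493.

[16] E. Uchibe, K. Doya. Finding intrinsic rewards by embodied evolution and constrained reinforcement learning. *Neural Networks*, 2008.

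[17] S. Vary, P. Ablin, B. Gao, P.-A. Absil. Optimization without retraction on the random generalized Stiefel manifold. ICML, 2024.

[18] T. Yu et al. Gradient surgery for multi-task learning. NeurIPS, 2020.

[19] S. Zhou et al. On the convergence of stochastic multi-objective gradient manipulation and beyond. NeurIPS, 2022.

## A Technical Appendix Organization

Appendix B proves Proposition 3.1. Appendix C describes how the drift depends on the instance and proves the remaining results of Section 4. Appendix D proves the results of Section 5. The value of the constant $C$ may change from line to line.

## B Safety Along a Run

Let $T$ be the first time at which $F_j(\theta_T)<F_j(\theta_0)-\varepsilon$ for some $j\le i$. Before time $T$, objectives $1,\dots,i-1$ are satisfied, so $i^*\ge i$. The conditional drift $u_l$ therefore satisfies $\langle g_j(\theta_l),u_l\rangle\ge0$ for $l<T$ and $j\le i$. If $T<\infty$, smoothness gives
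$$F_j(\theta_T)-F_j(\theta_0)\ge\sum_{l<T}\alpha_l\langle g_j(\theta_l),U_l-u_l\rangle-LV/2 .$$
Thus one of these $i$ martingales falls below $-\varepsilon/2$. Given the past, its $l$th increment lies in an interval of length $2G\alpha_l$. The maximal Azuma–Hoeffding inequality bounds the probability by $\exp(-\varepsilon^2/(8G^2V))$ for each $j$. A union bound proves Proposition 3.1. ∎

## C Fixed Batches

### C.1 Two Lemmas

**Lemma C.1.** *Let $Z$ be an integrable vector determined by $m$ episodes and internal randomness. On $\mathcal M$, the map $y\mapsto\mathbb E_yZ$ is a polynomial of degree at most $m$. For each compact subset of $\mathcal M$ there is a constant $S$, independent of $Z$, $m$ and $r$, such that on that subset*
$$\|\partial_{v_1}\cdots\partial_{v_r}\mathbb E_yZ\|\le(\mathbb E_y\|Z\|^2)^{1/2}\,(r!\,m^r)^{1/2}\,S^r\prod_l\|v_l\|.\tag{3}$$

*Proof.* There are finitely many episodes $\zeta$, and each probability $P_y(\zeta)$ is positive and affine in $y$. Let $\bar Z$ be the average of $Z$ over the internal randomness. Then
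$$\mathbb E_yZ=\sum_{\zeta_1,\dots,\zeta_m}\bar Z(\zeta_1,\dots,\zeta_m)\prod_tP_y(\zeta_t),$$
which proves the first claim.

The score $s_v=\partial_vP_y/P_y$ has mean zero, and $|s_v|\le S\|v\|$ on the compact set. Since each factor is affine, the derivative in (3) equals $\mathbb E_y[ZQ]$, where
$$Q=\sum_{t_1,\dots,t_r\text{ distinct}}\ \prod_ls_{v_l}(\zeta_{t_l}).$$
By independence, two tuples contribute to $\mathbb E_yQ^2$ only if they use the same set of indices. There are at most $r!\,m^r$ such pairs, and each contributes at most $S^{2r}\prod_l\|v_l\|^2$. Cauchy–Schwarz gives (3). ∎

**Lemma C.2.** *If a polynomial $h(t_1,\dots,t_K)$ is nonnegative near $0$ and vanishes on every coordinate hyperplane, then $t_1^2\cdots t_K^2$ divides $h$.*

*Proof.* Points of $\{t_i=0\}$ near the origin are local minima, so $\partial_ih$ vanishes at them. Being a polynomial, it vanishes on the whole hyperplane. Hence every monomial of $h$ has degree at least two in each $t_i$. ∎

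### C.2 Proof of Theorem 4.2

By Lemma C.1, $u$ is a polynomial of degree at most $m$. Therefore $p_j=\langle g_j,u\rangle$ is a polynomial of degree at most $m+1$. We regard both as defined on all of $\mathbb R^K\times H^K$.

**Part 1.** Consider the nonempty open set
$$\mathcal O=\{y\in\mathcal M:\ F_1>\tau_1,\ \ g_1,g_2\ne0,\ \ \angle(g_1,g_2)>\pi-2\Delta\}.$$
On $\mathcal O$ we have $i^*\ge2$. The cones $C^\Delta_{g_1}$ and $C^\Delta_{g_2}$ have half-angle $\pi/2-\Delta$, so they meet only at $0$. Thus $u$ vanishes on $\mathcal O$, and hence everywhere.

**Part 2.** For $F\in\mathcal F$ and small $J$, safety gives $p_j\ge0$ for all $j$. Fix $i$ and substitute $g_i=-\sum_{k\ne i}\lambda_kg_k$. Then
$$p_i+\sum_{k\ne i}\lambda_kp_k=0 .$$
If $F\in\mathcal F$, all $\lambda_k>0$, and the gradients are small, this forces every $p_j$ to vanish. These conditions hold on a nonempty open set of the variables $(F,(g_k)_{k\ne i},\lambda)$. So the substituted polynomials vanish identically, for all signs of the $\lambda_k$. Every linearly dependent family has this form for some $i$.

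**Part 3.** Fix $F\in\mathcal F$ and any $J$, and let $h(t)=p_j(F,\operatorname{diag}(t)J)$. It is nonnegative near $0$ by safety. It vanishes when some $t_i=0$ by Part 2. By Lemma C.2, either $h\equiv0$ or $\deg h\ge2K$. Since $\deg h\le m+1\le2K-1$, we get $p_j(F,J)=h(1,\dots,1)=0$. As $\mathcal F$ is open, $p_j\equiv0$.

**Inequality (1).** The maps $p=Ju$, with $u$ any polynomial of degree at most $2K-2$, form a finite-dimensional space with norm $\sup_{\mathcal M}\|p\|_\infty$. The left side of (1) is continuous and positively homogeneous on this space. Parts 2 and 3 used only the degree and sign conditions, so they show that it is positive whenever $p\ne0$. Take $c$ to be its minimum on the unit sphere. ∎

### C.3 Proof of Proposition 4.4

For large $m$, the sets $B_m$ lie in one compact subset of $\mathcal M$. By Theorem 4.2(2), we may assume that $J$ has rank $K$. Write its singular value decomposition as $J=\sum_i\sigma_ia_ib_i^{\mathsf T}$, and set
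$$J(t)=\sum_it_i\sigma_ia_ib_i^{\mathsf T},\qquad h(t)=p_j(F,J(t)).$$
For $t\in[-1,1]^K$, the instance stays in $B_m$. Safety and Theorem 4.2(2) allow us to apply Lemma C.2 to $h$. Taylor's formula in each variable then gives
$$h(1,\dots,1)=\int_{[0,1]^K}\prod_i(1-t_i)\ \partial^\beta h(t)\,dt,\qquad\beta=(2,\dots,2).$$
Since $g_j$ is linear in $t$,
$$\partial^\beta h=\langle g_j,\partial^\beta u\rangle+2\sum_i\langle\partial_ig_j,\partial^{\beta-e_i}u\rangle .$$
We have $\|g_j\|\le m^{-1/2}$ and $\|\partial_ig_j\|\le\sigma_i$. By (3), each term is at most $Cm^{K-1/2}\prod_i\sigma_i^2$ in absolute value. Finally, $\prod_i\sigma_i^2=\det(JJ^{\mathsf T})$.

For attainment, replace each of the $2K-1$ vectors in Algorithm 1 by an average over its own $\lfloor m/(2K-1)\rfloor$ episodes. The drift is unchanged. On $B_m$, each average has second moment at most $C/m$. Every term of $U$ is bounded by the product of the norms of these independent averages, so $\mathbb E\|U\|^2\le Cm^{-(2K-1)}$. Multiply $U$ by $C^{-1/2}m^{K-1/2}$. ∎

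## D Random Batches

Write $W_k=W(4^k)$, so that $2W_k\le W_{k+1}\le4W_k$.

### D.1 Necessity in Theorem 5.1

We use the Denjoy–Carleman theorem in the following form ([3]; [10, Theorem 1.3.8]). Suppose that $f$ is smooth on an interval, that $\sup|f^{(r)}|\le A_r$ for $r\ge1$, and that $\sum_rA_r^{-1/r}=\infty$. If $f$ vanishes on a subinterval, then $f\equiv0$.

Assume that (2) fails, and consider a rule with $\|U\|\le1$ and tail $W$. Fix a unit vector $w$ and a closed segment in $\mathcal M$. Let $f$ be the restriction of $\langle w,u\rangle$ to the segment, parameterized by arc length. We claim that the theorem applies to $f$.

Let $E_0=\{N\le4\}$ and $E_k=\{4^k<N\le4^{k+1}\}$ for $k\ge1$. The vector $U\mathbf 1_{E_k}$ is determined by $4^{k+1}$ episodes and internal randomness, and its second moment is at most $Ce^{-W_k}$. Summing (3) over $k$ gives
$$|f^{(r)}|\le A_r:=C\,(2S)^r\,r^{r/2}\sum_{k\ge0}2^{kr}e^{-W_k/2}.$$
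The series converges because $W_k\ge2^kW_0$, which also justifies differentiating term by term.

If $1\le r\le W_l/4$, then $W_{l+i}/2\ge2^{i+1}r$, and so
$$\sum_k2^{kr}e^{-W_k/2}\le2^{lr}\Big(2+\sum_{i\ge1}\big(2^ie^{-2^{i+1}}\big)^r\Big)\le3\cdot2^{lr}.$$
For these $r$ we get $A_r^{1/r}\le C\,2^l\sqrt{W_l}$. The intervals $(W_l/8,W_l/4]$ are disjoint, and for all $l$ beyond some $l_0$ each contains at least $W_l/16$ integers. Therefore
$$\sum_rA_r^{-1/r}\ge\frac1{16C}\sum_{l>l_0}2^{-l}\sqrt{W_l}=\infty,$$
which proves the claim.

If the rule is $\Delta$-safe with $\Delta>0$, then $u=0$ on the open set $\mathcal O$ of Appendix C.2. Join any instance to a point of $\mathcal O$ by a segment. The claim, applied for each $w$, gives $u=0$ on $\mathcal M$.

If $\Delta=0$, fix a unit vector $w\in H$ and consider the convex slice of $\mathcal M$ on which $g_j=t_jw$ for all $j$. On its relatively open subset $\{F_1>\tau_1,\ t_1>0>t_2\}$, safety forces $\langle w,u\rangle=0$. By the claim, this holds on the whole slice.

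In both cases, the rule makes no progress at instances with $g_1=\dots=g_K\ne0$. These are improvable, so the rule is not complete. ∎

### D.2 Proof of Lemma 5.2

**The bump.** Put $\xi_k=2^k\sqrt{W_k}$. For $k\ge1$, let $a_k=e/\xi_{k-1}$ and $m_k=2\lceil2W_{k+2}\rceil$. Regularity gives $m_ka_k=O(2^{-k}\sqrt{W_k})$. By (2), we can choose $k_0\ge1$ with $\sum_{k\ge k_0}m_ka_k\le1$.

Take $m_k$ independent uniform variables on $[-a_k,a_k]$ for each $k\ge k_0$, and add them all. The sum lies in $[-1,1]$ and has characteristic function
$$q(\xi)=\prod_{k\ge k_0}\Big(\frac{\sin a_k\xi}{a_k\xi}\Big)^{m_k}.$$
This function is even and integrable, and it is nonnegative because the $m_k$ are even. So the sum has a continuous density
$$\varphi(s)=\frac1{2\pi}\int q(\xi)\cos(\xi s)\,d\xi,$$
which vanishes outside $[-1,1]$ and satisfies $\varphi(0)>0$.

Let $k(\xi)$ be the least $k\ge0$ with $|\xi|<\xi_k$. If $k(\xi)=k\ge k_0$, then $a_k|\xi|\ge e$, so $q(\xi)\le e^{-4W_{k+2}}$. Also $\xi_k\le W_k^{3/2}/W_0\le Ce^{W_k}$. Enlarging $C$ to cover $k<k_0$, we obtain
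$$\int_{k(\xi)=k}q(\xi)\,e^{W_k}\,d\xi\le Ce^{-W_{k+2}}\quad\text{for all }k.\tag{4}$$
In particular, $C_0=\int q(\xi)e^{W_{k(\xi)}}d\xi$ is finite. Set $\psi=2\pi\varphi/C_0$.

**The estimator.** Draw $\xi$ with density $q(\xi)e^{W_{k(\xi)}}/C_0$. Put $k=k(\xi)$ and $\lambda=4^k/\delta^2$. Draw $M\sim\mathrm{Poisson}(\lambda+W_k)$, then samples $Y_1,\dots,Y_M$, and return
$$Z=\operatorname{Re}\Big[e^{-\mathrm i\xi z/\delta}\prod_{t=1}^M\frac{\lambda+\mathrm i\xi Y_t/\delta}{\lambda+W_k}\Big].$$
Each numerator has squared modulus at most $\lambda^2+\xi_k^2/\delta^2=\lambda^2+\lambda W_k$, so $|Z|\le1$. The Poisson generating function gives
$$\mathbb E[Z\mid\xi]=e^{-W_k}\cos\big(\xi(\bar y-z)/\delta\big).$$
Integrating over $\xi$ yields $\mathbb EZ=\psi((\bar y-z)/\delta)$.

**The tail.** It suffices to treat large $x$. Condition (2) gives $W_k=o(4^k)$, and hence $W(x)=o(x)$.

For large $x$, every $k$ with $4^{k+2}\le x$ satisfies $4^k+W_k\le x/8$. Given such a $k$, the mean of $M$ is at most $x/(8\delta^2)$. The Chernoff bound gives
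$$\Pr(M>x/\delta^2\mid k)\le(e/8)^{x/\delta^2}\le e^{-x}\le e^{-W(x)}.$$
The remaining values of $k$ have $W_{k+2}\ge W(x)$. By (4) and the geometric growth of $W_k$, their total probability is at most $Ce^{-W(x)}$. ∎

### D.3 Proof of Proposition 5.3

Given the pilot, the weights are independent. So, when a direction $v$ is proposed,
$$\mathbb E[U\mid z]=v\prod_k\psi\big((y_k-z_k)/\delta\big).$$
This is a nonnegative multiple of $v$. It is zero unless $\|y-z\|_\infty\le\delta$, and in that case $y\in O_v$. Hence it always lies in the closed convex cone $\bigcap_{j\le i^*(y)}C^\Delta_{g_j}$, and so does its expectation. This proves safety. The bound $\|U\|\le1$ is immediate.

Once $x$ exceeds a constant, the pilot uses at most $x/(2\delta^2)$ episodes. Then $N>x/\delta^2$ requires some weight to use more than $x/(2D\delta^2)$ episodes. We applied Lemma 5.2 to $W(2D\,\cdot)$, so this has probability at most $DCe^{-W(x)}$.

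Now let $y$ be $2\delta$-improvable. By Chebyshev's inequality and a union bound, $\|z-y\|_\infty\le\eta\delta$ with probability at least $1/2$. On this event $z$ is $\delta$-improvable, so some $v$ is proposed. Fix $j\le i^*(y)$. Replacing $g_j$ by $g_j-(\delta/2)v$ keeps $y$ in the cube around $z$ and leaves $i^*$ unchanged. The modified point is therefore in $O_v$, which gives $\langle g_j,v\rangle>\delta/2$. All other pilot outcomes contribute nonnegatively, so
$$\langle g_j,u\rangle\ge\tfrac14\,(\psi(0)/2)^D\,\delta.\qquad∎$$

### D.4 Sufficiency in Theorem 5.1

For $l\ge0$, let $R_l$ be Algorithm 2 with $\delta=2^{-l}$, built from the function $x\mapsto W(4^lx)$. This function is regular and satisfies (2). By Proposition 5.3, there is $C_l\ge1$ such that $R_l$ has $\Pr(N>x)\le C_le^{-W(x)}$ for all $x\ge1$.

Draw $l$ with probability proportional to $2^{-l}/C_l$ and run $R_l$. The resulting rule has $\|U\|\le1$ and tail $W$. It is $\Delta$-safe because the cones are closed and convex. If $y$ is improvable, then it is $2^{1-l}$-improvable for some $l$, since $O_v$ is open. That component contributes positively to $\langle g_{i^*},u\rangle$, and the others contribute nonnegatively. Hence the rule is complete. ∎
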